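# A Short Proof of the Representer Theorem for Hawkes Processes via Riesz Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Representer theorems describe the solution of a regularized problem in a reproducing kernel Hilbert space (RKHS) through functions attached to the data points. Kim & Iwata (2026) obtained such a theorem for the penalized least squares estimation of linear multivariate Hawkes processes. In their result, the expansion uses equivalent kernels defined by coupled Fredholm equations, and every dual coefficient equals one. In this paper, we give a short proof based on the Riesz representation theorem. We take the quadratic part of the objective as the inner product, and identify the equivalent kernels at time $t$ with the vector that represents the triggered intensity at $t$. The estimator then comes from completing a square, and the Fredholm equations come from a single choice of test function. No inverse kernel, eigenfunction expansion, or differentiation is needed. The proof covers every kernel for which the objective is finite, and it also shows that the estimator and the equivalent kernels exist and are unique.

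## 1 Introduction

Kernel methods estimate an unknown function by minimizing a loss plus a squared RKHS norm. When the loss depends on finitely many function values, the classical representer theorem places the minimizer in the span of the corresponding kernel sections (Wahba, 1990; Schölkopf et al., 2001).

Losses for point processes also contain an integral over the observation window, so this theorem does not apply directly. For Poisson processes, Flaxman et al. (2017) absorbed the integral into the norm and obtained an expansion in a transformed kernel, now called the *equivalent kernel*. Kim et al. (2025) showed that all coefficients of the expansion equal one when the least squares loss is used.

Kim & Iwata (2026) extended the latter result to linear multivariate Hawkes processes. Here the integral couples shifted copies of several unknown functions, and the equivalent kernels are defined by a data-dependent system of integral equations. They gave two proofs, one through a path integral representation of the norm and one through Mercer's theorem. Both differentiate the objective, convert the stationarity condition into integral equations, and read off the estimator by superposition.

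In this paper, we construct the equivalent kernels first, as Riesz representers, and obtain both the estimator and the integral equations from their defining property. The unit coefficients get a plain explanation: the minimizer represents the linear part of the loss, in which every event has weight one. The tools are classical, and Section 3 describes their origin.

## 2 Proposed Proof

### 2.1 Preliminary: Linear Hawkes Processes

Let $\mathcal U=\{1,\dots,U\}$ and $T>0$. We observe finitely many events $(t_n,u_n)\in[0,T]\times\mathcal U$, indexed by $n\in\mathcal N$ in order of time, and write $\mathcal N_i=\{n:u_n=i\}$. Fix a support window $A>0$. For a tuple of functions $f=(f_j)_{j\in\mathcal U}$, put

$$
Xf(t)=\sum_{n\in\mathcal N} f_{u_n}(t-t_n)\,\mathbf 1_{0<t-t_n\le A},\qquad t\in[0,T]. \tag{1}
$$

Throughout, a term whose indicator vanishes is read as zero. In a linear Hawkes process (Hawkes, 1971), dimension $i$ has intensity $\mu_i+Xg_i(t)$, where $\mu_i$ is the baseline and $g_i=(g_{ij})_{j\in\mathcal U}$ collects the triggering kernels.

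Let $k$ be a positive semi-definite kernel on a compact set $\mathcal T\subset\mathbb R$, let $\mathcal H_k$ be its RKHS, and let $\gamma>0$. The penalized least squares problem is to minimize

$$
J(g,\mu)=\sum_{i\in\mathcal U}\biggl[\int_0^T\bigl(\mu_i+Xg_i(t)\bigr)^2dt-2\sum_{n\in\mathcal N_i}\bigl(\mu_i+Xg_i(t_n)\bigr)+\frac1\gamma\sum_{j\in\mathcal U}\|g_{ij}\|^2_{\mathcal H_k}\biggr] \tag{2}
$$

over $g\in\mathcal H_k^{U^2}$ and $\mu\in\mathbb R^U$.

The lags that occur in (1) form the interval $I=(0,\min(A,T-t_1)]$, taken to be empty if there are no events. We assume that $I\subset\mathcal T$ and that the functions in $\mathcal H_k$ are square-integrable on $I$. The latter holds for every continuous kernel. The assumption is no restriction, since it is equivalent to $J$ being defined and finite (Appendix C).

The proof rests on the Riesz representation theorem: every continuous linear functional on a Hilbert space is the inner product with a unique vector. For unbounded $k$ only, we also use the closed graph theorem: a linear map between Banach spaces with closed graph is bounded. Both can be found in Brezis (2011).

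### 2.2 The Representer Theorem for Linear Hawkes Processes

The following is Theorem 1 of Kim & Iwata (2026), with existence and uniqueness added to the conclusion.

**Theorem 1.** *For every $\hat\mu\in\mathbb R^U$, the functional $J(\cdot,\hat\mu)$ has a unique minimizer, namely*

$$
\hat g_{ij}(s)=\sum_{n\in\mathcal N_i}h_j(s,t_n)-\hat\mu_i\int_0^T h_j(s,t)\,dt,\qquad s\in\mathcal T,\ (i,j)\in\mathcal U^2. \tag{3}
$$

*The equivalent kernels $h_j:\mathcal T\times[0,T]\to\mathbb R$ solve the system*

$$
\begin{aligned}
&\frac1\gamma h_j(s,s')+\sum_{l\in\mathcal U}\int_0^T V_{jl}(s,t)\,h_l(t,s')\,dt=\sum_{n\in\mathcal N_j}k(s,s'-t_n)\,\mathbf 1_{0<s'-t_n\le A},\\
&V_{jl}(s,t)=\sum_{n\in\mathcal N_j}\sum_{n'\in\mathcal N_l}k(s,t+t_{n'}-t_n)\,\mathbf 1_{\max(t_n,t_{n'})<t+t_{n'}\le\min(T,A+t_n,A+t_{n'})},
\end{aligned} \tag{4}
$$

*and they are its only solution with every $h_j(\cdot,s')$ square-integrable on $I$.*

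*Proof.* Write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H=\mathcal H_k^U$ and $(\cdot,\cdot)$ for that of $L^2[0,T]$. The map $X:\mathcal H\to L^2[0,T]$ is bounded. For bounded $k$ this follows from $|f_j(s)|^2\le k(s,s)\langle f,f\rangle$. For general $k$ it holds because convergence in $\mathcal H$ implies pointwise convergence, so the graph of $X$ is closed. Hence

$$
[f,f']=\frac1\gamma\langle f,f'\rangle+(Xf,Xf')
$$

is an inner product on $\mathcal H$ with an equivalent norm. Since $X$ and point evaluations are continuous, the Riesz theorem gives $r_{js},h^t,w_i\in\mathcal H$ such that, for all $f\in\mathcal H$,

$$
[r_{js},f]=f_j(s),\qquad [h^t,f]=Xf(t),\qquad [w_i,f]=\sum_{n\in\mathcal N_i}Xf(t_n)-\hat\mu_i\int_0^TXf(t)\,dt. \tag{5}
$$

Define $h_j(s,t)$ as the $j$-th component of $h^t$ evaluated at $s$. By the first two identities in (5),

$$
h_j(s,t)=[r_{js},h^t]=Xr_{js}(t). \tag{6}
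$$

*The estimator.* Expanding the square in (2) gives

$$
J(g,\hat\mu)=\sum_{i\in\mathcal U}\Bigl([g_i,g_i]-2[w_i,g_i]+T\hat\mu_i^2-2|\mathcal N_i|\hat\mu_i\Bigr)=\sum_{i\in\mathcal U}[g_i-w_i,\,g_i-w_i]+\text{const}. \tag{7}
$$

So $\hat g_i=w_i$ is the unique minimizer. Put $f=r_{js}$ in the third identity of (5). The left side becomes $\hat g_{ij}(s)$, and by (6) the right side becomes that of (3).

*The integral equations.* Let $k_{js}\in\mathcal H$ have $j$-th component $k(s,\cdot)$ and all others zero. For any tuple $f$ of functions on $\mathcal T$ that are square-integrable on $I$,

$$
\begin{aligned}
(Xk_{js},Xf)&=\sum_{l\in\mathcal U}\sum_{n\in\mathcal N_j}\sum_{n'\in\mathcal N_l}\int_0^T k(s,\tau-t_n)\,f_l(\tau-t_{n'})\,\mathbf 1_{\max(t_n,t_{n'})<\tau\le\min(T,A+t_n,A+t_{n'})}\,d\tau\\
&=\sum_{l\in\mathcal U}\int_0^TV_{jl}(s,t)\,f_l(t)\,dt .
\end{aligned}
$$

Here we substituted $\tau=t+t_{n'}$, and the indicator confines $t$ to $I\subset[0,T]$. For fixed $s'$, system (4) in the unknown $f=(h_j(\cdot,s'))_j$ therefore reads

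$$
\frac1\gamma f_j(s)+(Xk_{js},Xf)=Xk_{js}(s'),\qquad j\in\mathcal U,\ s\in\mathcal T. \tag{8}
$$

For $f\in\mathcal H$ the left side is $[f,k_{js}]$, by the reproducing property. Thus $f=h^{s'}$ is a solution, by the second identity in (5).

*Uniqueness.* Let $d$ be the difference of two solutions of (8), and let $X^*$ be the adjoint of $X$ with respect to $\langle\cdot,\cdot\rangle$. Then $Xd\in L^2[0,T]$, and

$$
d_j(s)=-\gamma\,(Xk_{js},Xd)=-\gamma\,(X^*Xd)_j(s)\quad\text{for all } j,s.
$$

Hence $d=-\gamma X^*Xd$ lies in $\mathcal H$, and $[d,d]=\langle\gamma^{-1}d+X^*Xd,\,d\rangle=0$. So $d=0$. ∎

Theorem 1 treats the baseline as given. The same square (7) yields the optimal baseline, which is Proposition 2 of Kim & Iwata (2026), and shows that its denominator never vanishes. Appendix A contains the proof.

**Proposition 2.** *Let $H(t,t')=\sum_{n\in\mathcal N}h_{u_n}(t-t_n,t')\,\mathbf 1_{0<t-t_n\le A}$. The functional $J$ has a unique joint minimizer, given by (3) with*

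$$
\hat\mu_i=\frac{|\mathcal N_i|-\sum_{n\in\mathcal N_i}\int_0^TH(t,t_n)\,dt}{T-\int_0^T\!\int_0^TH(t,t')\,dt\,dt'},\qquad i\in\mathcal U. \tag{9}
$$

*The denominator is strictly positive.*

### 2.3 Construction of Equivalent Kernels

For computation, Kim & Iwata (2026) use kernels of finite rank. Their closed form for the equivalent kernels (their Proposition 3) can be checked directly in (8), as Appendix B shows.

**Proposition 3.** *Suppose $k(s,s')=\phi(s)^\top\phi(s')$ with $\phi:\mathcal T\to\mathbb R^M$. Let $\tilde\phi(t)\in\mathbb R^{MU}$ have blocks $\tilde\phi_j(t)=\sum_{n\in\mathcal N_j}\phi(t-t_n)\mathbf 1_{0<t-t_n\le A}$, and let $\Xi=\int_0^T\tilde\phi(t)\tilde\phi(t)^\top dt$. Then*

$$
h_j(s,s')=\phi(s)^\top\Bigl\{\bigl(\gamma^{-1}\mathrm{Id}+\Xi\bigr)^{-1}\tilde\phi(s')\Bigr\}_j, \tag{10}
$$

*where $\{\cdot\}_j$ denotes the $j$-th block of length $M$.*

### 2.4 Comparison with Earlier Proofs

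The two proofs of Kim & Iwata (2026) are the only earlier proofs of Theorem 1 that we know. Our proof shares with them the substitution $\tau=t+t_{n'}$, which accounts for the form of $V_{jl}$. It dispenses with their other three steps.

1. **Representing the norm.** Their first proof writes the RKHS norm as a double integral against an inverse kernel $k^*$, and calculates with Dirac deltas (Kim, 2021). This step is formal in general, since the integral operator of $k$ need not be invertible. Their second proof uses a Mercer expansion, which relies on the spectral theorem and on regularity of $k$. We use the reproducing property instead.
2. **Deriving stationarity equations.** Both proofs differentiate the objective. They then return to $k$ by applying its integral operator or by summing the eigenfunction series. We complete the square in (7).
3. **Passing from the equations to the expansion.** Both proofs infer (3) by superposition. A full justification needs (4) to be uniquely solvable, which is left implicit there for general $k$, and it needs an exchange of integrals. We get (3) by evaluating one functional at $r_{js}$, without using (4). Identity (6) also shows that the integral in (3) exists.

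## 3 Related Work

Theorem 1 and formulas (9) and (10) are due to Kim & Iwata (2026). Earlier, Bonnet & Sangnier (2025) proved representer theorems for discretized or approximated Hawkes criteria, in which the dual coefficients must be found numerically. Hansen (2010) treated the linear filter $f\mapsto Xf(t)$ of a point process as a continuous functional on an RKHS, and used its representers in the original inner product for penalized likelihood estimation. We adopt this view of the filter.

The closest precedent for our inner product is Flaxman et al. (2017). They merged the $L^2$ term of the Poisson likelihood with the penalty, and described the resulting kernel by its Mercer expansion. Kim et al. (2022) characterized that kernel by a Fredholm equation, and LeDuc (2026) extended the construction to fixed effects. Kim et al. (2025) merged the same two terms at the level of inverse kernels to obtain unit coefficients for Poisson processes. In the Poisson setting, the Mercer basis of $k$ diagonalizes both quadratic terms. For Hawkes processes it generally does not diagonalize $(Xf,Xf)$. Moreover, evaluating a triggering kernel and evaluating the triggered intensity are different functionals. This is why our proof has two families of representers, $r_{js}$ and $h^t$, and why the equivalent kernel is their pairing (6).

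The underlying Hilbert space ideas are older. Minimizing a quadratic functional by Riesz representation is the symmetric case of the Lax–Milgram argument (Brezis, 2011). Equivalent kernels of smoothing splines (Silverman, 1984) have long been studied as Green's functions and reproducing kernels (Nychka, 1995; Eggermont & LaRiccia, 2006), and (6) is a version of the reciprocity of Green's functions. The operator $\gamma^{-1}\mathrm{Id}+X^*X$ behind our inner product is the usual one of regularized least squares (Caponnetto & De Vito, 2007). Our contribution is to identify the solution of (4) as the pairing (6), and to derive the theorem from that identification.

## 4 Conclusion

We have proved the representer theorem for linear multivariate Hawkes processes by identifying its equivalent kernels with Riesz representers of the triggered intensity. The argument applies whenever the objective is finite. It also establishes that the estimator, the baseline formula, and the integral equations are well defined.

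*Limitations:* The proof needs an unconstrained quadratic objective. It does not cover the likelihood loss, nonlinear link functions, or non-negativity constraints, all of which also lie outside the original theorem. The estimator itself and its computational cost are unchanged.

## Appendix A: Proof of Proposition 2

*Proof.* Let $p_i=\sum_{n\in\mathcal N_i}h^{t_n}$, and let $q\in\mathcal H$ satisfy $[q,f]=(1,Xf)$ for all $f\in\mathcal H$. For the baseline $\mu$, we have $w_i=p_i-\mu_iq$. So (7) gives

$$
\min_gJ(g,\mu)=\sum_{i\in\mathcal U}\Bigl\{\bigl(T-[q,q]\bigr)\mu_i^2-2\bigl(|\mathcal N_i|-[p_i,q]\bigr)\mu_i-[p_i,p_i]\Bigr\}.
$$

Since $[q,q]=(1,Xq)$, the leading coefficient equals

$$
T-2(1,Xq)+[q,q]=\int_0^T\bigl(1-Xq(t)\bigr)^2dt+\frac1\gamma\langle q,q\rangle.
$$

This is positive if $q\ne0$, and it equals $T$ if $q=0$. The unique minimizer is therefore

$$
\hat\mu_i=\frac{|\mathcal N_i|-[p_i,q]}{T-[q,q]}.
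$$

Finally, $H(t,t')=Xh^{t'}(t)$, so

$$
Xq(t')=[q,h^{t'}]=\int_0^TH(t,t')\,dt.
$$

Summing over $t'=t_n$ with $n\in\mathcal N_i$ gives $[p_i,q]$, and integrating over $t'\in[0,T]$ gives $[q,q]$. This yields (9). ∎

## Appendix B: Proof of Proposition 3

*Proof.* The matrix $\Xi$ is positive semi-definite, so $c=(\gamma^{-1}\mathrm{Id}+\Xi)^{-1}\tilde\phi(s')$ is defined. Put $f_j=\phi^\top\{c\}_j\in\mathcal H_k$. Then $Xf=\tilde\phi^\top c$ and $Xk_{js}=\phi(s)^\top\tilde\phi_j$. The left side of (8) is

$$
\phi(s)^\top\bigl\{(\gamma^{-1}\mathrm{Id}+\Xi)c\bigr\}_j=\phi(s)^\top\tilde\phi_j(s')=Xk_{js}(s').
$$

Thus $f$ solves (8), and the uniqueness in Theorem 1 gives (10). ∎

## Appendix C: The Integrability Assumption

We check that the assumption of Section 2.1 holds exactly when $J(\cdot,\hat\mu)$ is defined and finite on $\mathcal H_k^{U^2}$. The proof of Theorem 1 does not use this equivalence.

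Sufficiency is clear from (1). Conversely, suppose that $J(\cdot,\hat\mu)$ is defined and finite, and that there is at least one event. Formula (1) evaluates functions at every point of $I$, so $I\subset\mathcal T$.

Take $\psi\in\mathcal H_k$, and let $\bar\psi$ equal $\psi$ on $I$ and zero elsewhere. Put $j=u_1$. Choosing $g_{1j}=\psi$ and all other triggering kernels zero shows that $F(t)=\sum_{n\in\mathcal N_j}\bar\psi(t-t_n)$ belongs to $L^2[0,T]$.

Let $m\ge1$ be the number of events of type $j$ at time $t_1$. Choose $\delta>0$ such that all other events of that type occur at or after $t_1+\delta$. For $s\in I$,

$$
m\,\bar\psi(s)=F(t_1+s)-\sum_{n\in\mathcal N_j:\ t_n>t_1}\bar\psi\bigl(s-(t_n-t_1)\bigr).
$$

Every argument of $\bar\psi$ on the right is at most $s-\delta$. By induction on $a=1,2,\dots$, the function $\bar\psi$ is measurable and square-integrable on $I\cap(0,a\delta]$. Finitely many steps cover $I$. ∎
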